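# Exact Reachability by Event Timing in Distance-Based Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far event times alone can steer $N$ agents running the asynchronous sample-and-hold version of the distance-based gradient controller. The control law is fixed, and the only decision is when each agent refreshes its stored position. We determine the reachable set for every connected graph, every dimension, and all positive desired distances. From any initial configuration that is not an equilibrium, it consists exactly of the configurations that have the same centroid and lie in the initial affine hull. Each is reached with $O(N)$ events, where the constant depends only on the dimension, and almost every one needs linearly many. In particular, any feasible formation can be attained in finite time, in any orientation, from every non-equilibrium configuration that spans the space. The schedules are planned centrally, may involve large excursions, and do not enforce collision avoidance.

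## I. Introduction

Distance-based formation control lets a team of robots assume a shape without a common reference frame. The standard controller follows the gradient of a quartic potential and is locally stable at infinitesimally rigid formations [1]. Its global behavior is less favorable, since the potential can have incorrect local minima even on a complete graph [2]. Almost global convergence has been obtained for triangulated graphs [3] and for different controllers [4].

Event-triggered control saves resources by refreshing a feedback law only at selected instants [5], [6]. In [7], the authors proved local exponential convergence for event-based rigid formations. In [8], Psomiadis and Tsiotras evaluate the gradient at positions that the agents store at their own event times. They give a local convergence theorem for rigid graphs and observe that the centroid is conserved.

Their experiments also show that changing the timing can reduce both the number of updates and the final error. This suggests treating the timing as a control input. *Which configurations can the unchanged controller reach through its event times alone, and how many events does this take?*

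The closest controllability results give the designer much more authority. When every edge weight is a free function of time, a connected undirected formation of $N>D+1$ agents in $\mathbb R^D$, $D\ge2$, is controllable on an open dense set of configurations with a given centroid [9]. Directed graphs are treated in [10]. In [11], the authors steer the pose of a rigid formation approximately by perturbing the interactions in a clique. Step sizes have been studied as controls for linear iterations [12], [13], including finite-time consensus [14]. For nonlinear gradient descent, the results of [15] reach a prescribed critical point in the limit by choosing the initial point.

We are not aware of an earlier description of the reachable set of an event-triggered formation controller. We give a complete one for the nominal closed loop of [8]. Unless the agents start at an equilibrium, the centroid and the affine hull are the only obstructions, and a bounded average number of centrally scheduled events per agent suffices. No rigidity or genericity is assumed. We also show that the conclusion fails for synchronous schedules and under the static thresholds of [7], [8].

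## II. Notation and Preliminaries

Let $G=(V,E)$ be a connected undirected graph on $V=\{1,\dots,N\}$, $N\ge2$. Node $i$ has neighbor set $\mathcal N_i$ and degree $\nu_i$. A configuration is a matrix $X\in\mathbb R^{N\times D}$ with rows $x_i$, and $\operatorname{aff}(X)$ is the affine hull of these rows. We write $\bar x_i=\nu_i^{-1}\sum_{j\in\mathcal N_i}x_j$. Norms are Euclidean or Frobenius.

Let $\mathcal H=\{z\in\mathbb R^N:\sum_i z_i=0\}$, and let $v_i$ be the orthogonal projection of the $i$-th basis vector onto $\mathcal H$. The centered configurations form the space $\mathcal H^D$. *Full rank* means rank $D$. In all counts, the constants in $O(\cdot)$ depend only on $D$.

Each edge has a desired distance $\tilde\delta_{ij}>0$. Let $\Omega(X)$ be the Laplacian of $G$ with edge weights $\tilde\delta_{ij}^2-\|x_i-x_j\|^2$, and define

$$\Phi(X)=\frac14\sum_{(i,j)\in E}\big(\|x_i-x_j\|^2-\tilde\delta_{ij}^2\big)^2,\qquad F(X)=-\nabla\Phi(X)=\Omega(X)X .$$

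We call $X$ an *equilibrium* if $F(X)=0$. The matrix $\Omega_0=\Omega(0)$ is positive definite on $\mathcal H$. Its inverse there is $\Omega_0^{-1}$, and its diagonal entries are $\omega_i>0$.

Since $G$ is connected, there are $c,c'>0$ such that

$$\langle F(X),X\rangle\le-c\|X\|^4+c'\|X\|^2,\qquad X\in\mathcal H^D. \tag{1}$$

In particular, the equilibria have bounded diameter.

## III. Problem Formulation

Agent $i$ has a position $x_i$ and a *sample* $p_i$, which is its position at its latest event. The closed loop analyzed in [8, Eq. (5)] is

$$\dot X=\alpha F(P),\qquad p_i\leftarrow x_i\ \text{ at each event of agent } i, \tag{2}$$

where $\alpha>0$ and $P(0)=X(0)=X_0$. An event of agent $i$ thus changes the inputs of $i$ and its neighbors. The collision avoidance filter of [8] is not included.

A *schedule* with $m$ events is a list of $m$ agents together with $m+1$ nonnegative waiting times, placed before, between, and after the events. Simultaneous events are counted separately. For a fixed list, the final positions and samples are polynomial in the waiting times and the initial state.

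We call $Y$ *reachable* from $X_0$ if some schedule ends with $X=Y$. A further $N$ simultaneous events give $P=X=Y$, so schedules can be concatenated at this cost. If $X_0$ is an equilibrium, no agent ever moves. The problem is to find the reachable set in all other cases.

## IV. Formation Control by Event Timing

### A. The Reachable Set

**Theorem 1.** *For every $D\ge1$ there is a constant $C_D$ with the following property. Consider (2) on a connected graph with positive desired distances, and suppose that $F(X_0)\ne0$. Let $r=\dim\operatorname{aff}(X_0)$.*

1. *A configuration $Y$ is reachable if and only if it has the centroid of $X_0$ and all its rows lie in $\operatorname{aff}(X_0)$.*
2. *Every such $Y$ is reachable with at most $C_DN$ events.*
3. *Almost every such $Y$ requires at least $r(N-1)-1$ events.*

**Corollary 1.** *Suppose that $X_0$ affinely spans $\mathbb R^D$ and is not an equilibrium. Let $Y$ be any realization of the desired distances with the centroid of $X_0$. Then at most $(C_D+1)N$ events bring the agents exactly to $Y$, where they remain at rest.*

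The corollary follows by refreshing all samples at $Y$, since $F(Y)=0$. For $N>D$, the excluded initial configurations form a proper algebraic set.

The proof of Theorem 1 first gathers the samples in a small cluster, where the controller is almost linear. There, the samples can be arranged to produce a chosen velocity. Holding this velocity reaches distant configurations, and one more hold reaches the target.

In Sections IV-B to IV-D, we rescale time so that $\alpha=1$ and assume that $D\le N-1$.

### B. Moving One Sample

Nearly flat configurations require a family of rescaled systems. For $A\in\mathbb R^{D\times D}$, let $\Sigma_A$ be (2) with $F$ replaced by

$$F^A(P)=\Omega(PA)P,$$

and let $f_i^A(P)$ be the $i$-th row of $F^A(P)$. The original system is $\Sigma_I$, while $\Sigma_0$ is linear.

A *move* $(i,s)$ of $\Sigma_A$, with parameter $s\in\mathbb R$, is the operation

$$p_i\leftarrow\bar p_i+s f_i^A(P).$$

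It is *admissible* if $f_i^A(P)A\ne0$. A *word* is a finite sequence of moves, and it is admissible if each move is admissible when applied. A word is a *loop at $o\in V$* if its first and last agents are $o$ and consecutive agents are equal or adjacent.

The identity $F^{BA}(P)B=F^A(PB)$ gives the following scaling rule, for both schedules and words:

$$\text{right multiplication by }B\text{ maps executions of }\Sigma_{BA}\text{ to executions of }\Sigma_A. \tag{3}$$

Moves do not involve the true positions. The next lemma shows that they can nevertheless be carried out by timing.

**Lemma 1.** *Fix $A$ and a list of $m$ agents. Let $K$ be a compact set of triples $(X,P,s)$, $s\in\mathbb R^m$, for which the corresponding word is admissible from $P$. For every $\varepsilon>0$, there is a schedule with $2m$ events, with waiting times continuous on $K$, that takes $\Sigma_A$ from $(X,P)$ to a state whose sample is within $\varepsilon$ of the endpoint of the word.*

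*Proof.* Consider one move $(i,s)$, and place the origin at $\bar p_i$. Wait for a time $T$ and trigger agent $i$. Its new sample is $z=x_i+Tf_i^A(P)$. For $j\in\mathcal N_i$, set

$$w_j=\|(z-p_j)A\|^2-\tilde\delta_{ij}^2=T^2\|f_i^A(P)A\|^2+O(T).$$

Let $W=\sum_jw_j$ and $q=W^{-1}\sum_jw_jp_j$. Since $\sum_jp_j=0$, we have $W>0$ and $q=O(1/T)$ for large $T$, uniformly on $K$.

Agent $i$ now has velocity $-W(z-q)$. After the positive time $(1-s/T)/W$, it is at

$$q+\frac sT(z-q)=sf_i^A(P)+O(1/T).$$

Trigger it again. No other sample has changed.

For a longer word, use induction. Realize the first $m-1$ moves so accurately that, from every resulting sample, the last move is admissible and ends within $\varepsilon/2$ of the required endpoint. The resulting states form a compact set, so the one-move case applies. ∎

**Lemma 2.** *If $F(P)\ne0$ and $\varepsilon>0$, an admissible word of $\Sigma_I$ of length at most $DN$ takes $P$ to a configuration of diameter less than $\varepsilon$.*

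*Proof.* Number the agents so that $\theta=f_1^I(P)\ne0$ and every $i>1$ has a nonempty set $J_i$ of earlier neighbors. Choose a linear functional $\ell$ with $\ell(\theta)=1$, and let $\pi(z)=z-\ell(z)\theta$. Move the agents once each, in order, onto the hyperplane $\ell=a$.

We claim that this is admissible for large $a$, and that the new sample of agent $i$ is $a\theta+\pi(z_i)+o(1)$ as $a\to\infty$, where

$$z_1=\bar p_1,\qquad z_i=\frac1{|J_i|}\sum_{j\in J_i}z_j+\frac1{\nu_i}\sum_{j\in\mathcal N_i\setminus J_i}(p_j-p_i).$$

Here the $p_j$ are the original samples. The claim is immediate for $i=1$. By induction, when agent $i>1$ is about to move, its direction $f$ satisfies

$$\ell(f)=a^3\|\theta\|^2\big(|J_i|+o(1)\big),\qquad \pi(f)=a^2\|\theta\|^2\Big(\sum_{j\in J_i}\pi(z_j-p_i)+o(1)\Big).$$

The move is therefore admissible, and its parameter is

$$s=\frac{1/|J_i|-1/\nu_i+o(1)}{a^2\|\theta\|^2}.$$

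Substitution proves the claim. Note that the $z_i$ do not depend on $\ell$.

If all $z_i$ agree modulo $\mathbb R\theta$, the new diameter tends to zero, and we are done. Otherwise, choose a functional $\ell'$ with $\ell'(\theta)=0$ that separates two of the $z_i$. Replacing $\ell$ by $\ell+\tau\ell'$ makes the diameter of the $\pi(z_i)$ arbitrarily large. By (1), we can then choose $\tau$ and $a$ so that the new configuration is not an equilibrium.

This configuration lies in $\operatorname{aff}(P)\cap\{\ell=a\}$, so its affine dimension has dropped. Repeat the construction. A non-equilibrium has positive affine dimension, so the first case occurs within $D$ sweeps. ∎

### C. The Linear Model

Moves commute with translations. From now on, we center the samples and regard them as elements of $\mathcal H^D$. A word is *regular* at its starting point if the derivative of its endpoint with respect to its parameters is onto $\mathcal H^D$.

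In $\Sigma_0$, we have $f_i^0(P)=\omega_i(p_i-\tilde p_i)$, where $\tilde p_i=\omega_i^{-1}\sum_{j\in\mathcal N_i}\tilde\delta_{ij}^2p_j$. A move acts by the same linear map on every column, and this map is invertible if $s\ne0$.

**Lemma 3.** *Let $o\in V$ and $P,Q\in\mathcal H^D$, with $\operatorname{rank}P=D$ and $\operatorname{rank}Q\ge D-1$. In $\Sigma_0$, a regular loop at $o$ of length $O(N)$ takes $P$ to $Q$. If $Q$ has full rank, all its parameters can be chosen nonzero.*

*Proof.* Give $\mathcal H$ the inner product $\langle z,z'\rangle_0=z^\top\Omega_0z'$. Orthogonality in this proof refers to it. For $\sigma\ne0$, the moves $(i,-\sigma/\omega_i)$ and $(i,-1/\omega_i)$, in this order, replace $p_i$ by $\tilde p_i+\sigma(p_i-\tilde p_i)$. This is the classical over-relaxation step. It acts on columns as

$$S_i(\sigma)z=z+(\sigma-1)\omega_i^{-1}\langle v_i,z\rangle_0\,v_i ,$$

and we call it a *stretch*. It multiplies $v_i$ by $\sigma$ and fixes $v_i^\perp$.

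A *round* is a loop at $o$ made of at most $2N$ stretches, some of which may be the identity. The inverse of a round is a round.

Number the vertices in depth-first order from $o=1$. For each $k$, a round can tour the subtree on $\{1,\dots,k\}$, visiting its vertices for the first time in increasing order. For $k\le N-1$, let $H_k$ be the space with basis $v_1,\dots,v_k$. Stretches with indices at most $k$ preserve $H_k$ and fix $H_k^\perp$.

*Step 1: Seven rounds with indices at most $k$ take any nonzero $z\in H_k$ to any nonzero $z'\in H_k$.*

Call a vector *live at $i$* if it is not orthogonal to $v_i$. Two vectors that are live at $i$ and differ by a multiple of $v_i$ are related by a stretch at $i$.

The vector $z$ is live at some $i\le k$. A stretch at a live index, with $\sigma\ne1$ close to $1$, keeps all live indices live and makes the neighbors of that index live. Two rounds therefore make the vector live at every $i\le k$. A third round, changing one coordinate at a time, reaches any point of an open subset of $H_k$. The same holds for $z'$.

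Choose $w$ and $w'$ in these two open sets so that all vectors with coordinates

$$(w'_1,\dots,w'_t,w_{t+1},\dots,w_k),\qquad 0\le t\le k,$$

are live at every $i\le k$. This excludes only finitely many hyperplanes of pairs $(w,w')$. One round takes $w$ to $w'$, and three inverse rounds take $w'$ to $z'$.

*Step 2: For $j\le k$, any flag of subspaces of dimensions $1,\dots,j$ in $H_k$ can be taken to any other by $14j$ rounds with indices at most $k$.*

Choose a nonzero $b_t\in H_t$ orthogonal to $H_{t-1}$, and a basis adapted to the flag. Send the first basis vector to $b_k$. The image of the second has a nonzero component in $H_{k-1}$. Send that component to $b_{k-1}$ using indices at most $k-1$, which leaves $b_k$ fixed. Continuing gives the flag generated by $b_k,b_{k-1},\dots$ after $7j$ rounds. Then invert the corresponding rounds for the other flag.

*Step 3: Every element of $GL(H_D)$ is realized by $O(1)$ rounds.*

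For $D=1$, one stretch suffices. Let $D\ge2$. The vectors $v_1$ and $v_2$ are neither parallel nor orthogonal. We construct $g=S_2(\sigma_3)S_1(\sigma_2)S_2(\sigma_1)$ as follows.

Take $\sigma_1\ne1$ close to $1$, so that the images of both $v_1$ and $b_2$ are live at $1$. Take $\sigma_2$ large, which brings both their lines close to $\mathbb Rv_1$. Since $v_1$ has nonzero components both along $v_2$ and orthogonal to it, some $\sigma_3$ close to $1$ puts the first line exactly on $\mathbb Rv_1$. Hence $gv_1$ is parallel to $v_1$, and $gb_2$ is parallel to $b_2+\kappa v_1$ for some $\kappa\ne0$.

The map $gS_1(\sigma)g^{-1}S_1(1/\sigma)$ fixes $v_1$ and $H_2^\perp$, and sends $b_2$ to $b_2+\kappa(1-\sigma)v_1$. Products of two such maps give all transvections $z\mapsto z+t\langle b_2,z\rangle_0v_1$. By Step 2 with $j=k=D$, conjugating them gives every transvection of $H_D$ in $O(1)$ rounds. Gaussian elimination writes any element of $GL(H_D)$ as a product of one stretch and $O(1)$ transvections.

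*Step 4: Full-rank targets.*

By Step 2 with $k=N-1$, the column spaces of $P$ and $Q$ can each be taken to $H_D$. Step 3 connects the two resulting bases. Thus $O(1)$ rounds take $P$ to any full-rank matrix.

Only finitely many lists of agents occur, and their endpoints cover an open set. By Sard's theorem, one of these lists gives a word that is regular at $P$ for some nonzero parameters. Its endpoint has full rank. Append $O(1)$ rounds that take this endpoint to $Q$. They act invertibly, so regularity is preserved.

*Step 5: Targets of rank $D-1$.*

After right multiplication by an invertible matrix, assume that one column of $Q$, say column $k$, is zero. Use a regular loop to reach a full-rank matrix whose $k$-th column is $v_o$, and append the move $(o,0)$. This move has kernel $\mathbb Rv_o$ in $\mathcal H$. It therefore annihilates column $k$ and leaves the other columns independent.

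Its range is the hyperplane $z_o=\bar z_o$, which does not contain $v_o$. Varying its parameter moves column $k$ along $v_o$. Hence the derivative of column $k$ is onto $\mathcal H$.

If $D>1$, append the loop from Step 4 for the remaining $D-1$ columns. It acts invertibly, and its parameters vary those columns freely without affecting the zero column. The whole loop is regular. ∎

We next ensure that the linear words can be carried out. A word of $\Sigma_0$ is *$A$-admissible* if $f_i^0(P)A\ne0$ before each move $(i,s)$.

**Lemma 4.** *Consider a loop at $o$.*

*(a) If its first move is admissible in $\Sigma_A$, an arbitrarily small change of parameters makes the loop admissible. The same holds for $A$-admissibility in $\Sigma_0$.*

*(b) Suppose that its parameters are nonzero and its endpoint $Q$ in $\Sigma_0$ satisfies $(q_o-\bar q_o)A\ne0$. An arbitrarily small change of the parameters and the starting point makes it $A$-admissible, with the same endpoint.*

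*Proof.* (a) Let $(j,s)$ be admissible, with $\theta=f_j^A(P)A\ne0$, and let $i$ be the next agent. After the move, $f_i^AA$ is cubic in $s$. Its leading coefficient is $\|\theta\|^2\theta$ if $i\in\mathcal N_j$, and $-\nu_j\|\theta\|^2\theta$ if $i=j$. In the linear case, with $\theta=f_j^0(P)A$, it is affine with slope $-\tilde\delta_{ij}^2\theta$ or $\omega_j\theta$. Only finitely many values of $s$ are therefore excluded. Adjust the parameters from first to last.

(b) If $(j,s)$ takes $P$ to $P'$, then $sf_j^0(P)=p'_j-\bar p'_j$. The move is thus $A$-admissible exactly when $\theta=(p'_j-\bar p'_j)A\ne0$. Moreover,

$$p_j=\tilde p'_j+\frac{p'_j-\bar p'_j}{s\omega_j}.$$

Fix $P'$, and let $i$ be the preceding agent. Then $(p_i-\bar p_i)A$ is affine in $1/s$, and its slope is a nonzero multiple of $\theta$. Adjust the parameters from last to first. ∎

An *exit word for $(A,Q)$* is a regular, $A$-admissible word of $\Sigma_0$ that takes some full-rank matrix to $\Omega_0^{-1}Q$. At its endpoint, the velocity of the linear model is $Q$.

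**Lemma 5.** *An exit word of length $O(N)$ exists in each of the following cases:*

*(a) for every $A\ne0$ and every full-rank $Q$;*

*(b) for some $Q$ of rank $D-1$ with zero $k$-th column, provided that $k>1$ and $A=\operatorname{diag}(a)R$, with $R$ orthogonal and $a_1a_k\ne0$.*

*Proof.* (a) The matrix $\Omega_0^{-1}QA$ is centered and nonzero. Since $G$ is connected, some row $o$ differs from the mean of its neighbors. Apply Lemma 3 at $o$, and then Lemma 4(b). Regularity and full rank survive small perturbations.

(b) Follow Step 5 of Lemma 3. By (a), the word that makes column $k$ equal to $v_o$ can be chosen $A$-admissible. The move $(o,0)$ is $A$-admissible because $\omega_oa_k\ne0$.

After this move, the first column $z$ is nonzero, so $(\Omega_0z)_{o'}\ne0$ for some $o'$. Base the last loop at $o'$. Its first move is $A$-admissible because $a_1\ne0$, and Lemma 4(a) applies. Take $Q$ to be $\Omega_0$ times the resulting endpoint. ∎

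### D. Reaching Distant Configurations

The cluster produced by Lemma 2 may be nearly flat. The next lemma corrects this with a number of moves that does not depend on how flat it is.

**Lemma 6.** *There is $\varepsilon_0>0$, depending only on $G$, $D$, and the desired distances, with the following property. Let $o\in V$, and let $P\in\mathcal H^D$ have full rank and satisfy $\|PA\|<\varepsilon_0$. Then there is a full-rank $U$ such that, for every sufficiently small $\lambda>0$, a loop at $o$ of length $O(N)$ takes $P$ to $\lambda U$ in $\Sigma_A$.*

*Proof.* Consider the pairs $(U_0,\Delta)$ in which $U_0\in\mathcal H^D$ satisfies $U_0^\top U_0=I$, and $\Delta$ is diagonal with entries in $[0,1]$, at most one of them different from $1$. These pairs form a compact set.

For each pair, Lemma 3 gives a regular loop from $U_0$ to $U_0\Delta$ in $\Sigma_0$. By the implicit function theorem, the same list of agents works for nearby pairs in $\Sigma_B$, for $B$ near zero. Compactness gives one $\varepsilon_0$ such that a loop of length $O(N)$ exists for all pairs, all $o$, and all $\|B\|<\varepsilon_0$.

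Write a singular value decomposition as $P=U_0M$, with $M=\operatorname{diag}(\sigma)R$. Then $\|MA\|=\|PA\|<\varepsilon_0$. By (3), such a loop takes $U_0M$ to $U_0\Delta M$ in $\Sigma_A$. Since $\|\Delta MA\|\le\|MA\|$, the step can be repeated.

For $\lambda\le\min_k\sigma_k$, use $D$ steps to replace the singular values by $\lambda$, one at a time. The endpoint is $\lambda U_0R$. ∎

**Proposition 1.** *Let $X\in\mathcal H^D$ have full rank, with $F(XA)\ne0$, and suppose that $(A,Q)$ has an exit word of length $m$. Then there are $T_0$ and a neighborhood of $(A,X,Q)$ in $\mathbb R^{D\times D}\times\mathcal H^D\times\mathcal H^D$ with the following property. For every $(A',X',Q')$ in this neighborhood and every $T\ge T_0$, the configuration $TQ'$ is reachable from $X'$ in $\Sigma_{A'}$ with $2m+O(N)$ events.*

*Proof.* Choose $o$ with $f_o^A(X)A\ne0$. Apply Lemmas 2 and 1 to $\Sigma_I$ from $XA$, and run the resulting schedule in $\Sigma_A$ from $X$. By (3), we obtain a centered sample $P_1$ with $\|P_1A\|<\varepsilon_0$ after at most $2DN$ events.

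The matrix $P_1$ is polynomial in the waiting times and equals $X$ when they all vanish. Thus $\det(P_1^\top P_1)\,\|f_o^A(P_1)A\|^2$ is a nonzero polynomial. After a small change of the waiting times, $P_1$ also has full rank and satisfies $f_o^A(P_1)A\ne0$.

Let $P_2$ be the starting point of the exit word. By regularity, there are a closed ball $\mathcal B\subset\mathcal H^D$, with center $Q$ and radius $\rho>0$, and continuous parameters $s(Z)$, $Z\in\mathcal B$, for which this word is $A$-admissible and takes $P_2$ to $\Omega_0^{-1}Z$.

Starting from $P_1$, apply three words in $\Sigma_A$:

1. the loop of Lemma 6, which ends at $\lambda U$;
2. a fixed loop at $o$ from Lemma 3, which takes $U$ to $P_2$ in $\Sigma_0$;
3. the exit word with parameters $s(Z)$.

By (3), the samples during the last two words are $\lambda$ times those of $\Sigma_{\lambda A}$ started at $U$. As $\lambda\to0$, the latter converge to the samples of $\Sigma_0$, uniformly on $\mathcal B$. Fix $\lambda$ so small that the third word is admissible and the final sample $P(Z)$ satisfies

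$$\|\lambda^{-1}F^A(P(Z))-Z\|<\rho/4\qquad\text{for all }Z\in\mathcal B. \tag{4}$$

Both properties survive small perturbations, since $\mathcal B$ is compact. By Lemma 4(a), we may therefore assume that the first two words are admissible as well.

Lemma 1 now replaces the three words by a schedule for which (4) still holds. Together with the initial part, it has $2m+O(N)$ events, and its waiting times are continuous in $Z$. With the same waiting times, (4) holds in $\Sigma_{A'}$ from $X'$ for all $(A',X')$ near $(A,X)$. The final positions $X(Z)$ are centered and uniformly bounded.

Finally, wait for a time $T/\lambda$. The position becomes $T\Psi(Z)$, where

$$\Psi(Z)=X(Z)/T+\lambda^{-1}F^{A'}(P(Z)).$$

For all large $T$, we have $\|\Psi(Z)-Z\|\le\rho/2$ on $\mathcal B$. If $\|Q'-Q\|\le\rho/2$, the continuous map $Z\mapsto Q'+Z-\Psi(Z)$ sends $\mathcal B$ into itself. Brouwer's fixed point theorem gives $Z$ with $\Psi(Z)=Q'$. ∎

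### E. Proof of Theorem 1

*Necessity and lower bound.* The rows of $F(P)$ sum to zero, so the centroid is constant, as noted in [8]. They are also parallel to $\operatorname{aff}(P)$. Hence positions and samples never leave $\operatorname{aff}(X_0)$.

The configurations satisfying these two conditions form an affine space of dimension $r(N-1)$. A fixed list of $m$ events reaches a polynomial image of $[0,\infty)^{m+1}$, which has measure zero in that space if $m+1<r(N-1)$. There are finitely many such lists. This proves part 3.

For sufficiency, identify $\operatorname{aff}(X_0)$ isometrically with $\mathbb R^r$, with the centroid at the origin. We may thus assume that $D=r$ and that $X_0\in\mathcal H^D$ has full rank.

*Distant targets.* We claim that every $Y\in\mathcal H^D$ of sufficiently large norm is reached by at most $D$ applications of Proposition 1, using the exit words of Lemma 5. Including the refreshes between applications, this takes $O(N)$ events.

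Suppose that the claim fails for a sequence $Y_n$ with $\|Y_n\|\to\infty$. Write singular value decompositions

$$Y_n=T_nU_n\operatorname{diag}(a_n)R_n,\qquad 1=a_{n,1}\ge\dots\ge a_{n,D}\ge0,$$

where $U_n\in\mathcal H^D$ has orthonormal columns, $R_n$ is orthogonal, and $T_n\to\infty$. After passing to a subsequence, $(U_n,a_n,R_n)\to(U,a,R)$. For $1\le k\le D$, define

$$A_n^k=\operatorname{diag}(a_{n,1},\dots,a_{n,k},1,\dots,1)R_n,\qquad A^k=\lim_nA_n^k\ne0 .$$

We show by induction on $k$ that, for large $n$, at most $k-1$ applications take $X_0$ to a configuration $Z_n^kA_n^k$, where

$$Z_n^k\to Z^k,\qquad \operatorname{rank}Z^k=D,\qquad F(Z^kA^k)\ne0. \tag{5}$$

For $k=1$, take $Z_n^1=X_0R_n^\top$. Let $k>1$. If $a_k>0$, obtain $Z_n^k$ by dividing column $k$ of $Z_n^{k-1}$ by $a_{n,k}$. No motion is needed.

If $a_k=0$, take $Q$ from Lemma 5(b) for $A^{k-1}$. Replace its zero column to obtain a full-rank $Z\in\mathcal H^D$. Let $Q_n$ be $Z$ with column $k$ multiplied by $a_{n,k}$, so that $Q_n\to Q$. For a fixed large $T$ and all large $n$, Proposition 1 takes $Z_n^{k-1}$ to $TQ_n$ in $\Sigma_{A_n^{k-1}}$. By (3), the original system arrives at

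$$TQ_nA_n^{k-1}=TZA_n^k .$$

Set $Z_n^k=TZ$. Since $ZA^k\ne0$, inequality (1) gives (5) when $T$ is large. This completes the induction.

Finally, apply Lemma 5(a) and Proposition 1 at $(A^D,Z^D,U)$. For large $n$, they take $Z_n^D$ to $T_nU_n$ in $\Sigma_{A_n^D}$. The original system arrives at $T_nU_nA_n^D=Y_n$, a contradiction.

*Arbitrary targets.* Let $Y\in\mathcal H^D$. Choose a sphere in $\mathcal H^D$ centered at $Y$, so large that the claim applies to all its points. By (1) and $\|F(X)\|=O(\|X\|^3)$, we may also assume that $\langle\nabla\Phi(X),X-Y\rangle>0$ on it.

Let $X^*$ maximize $\Phi$ on this sphere; the same device is used on small spheres in [15]. The Lagrange condition gives $\nabla\Phi(X^*)=\mu(X^*-Y)$, with $\mu>0$. Reach $X^*$, refresh all samples, and wait for a time $1/\mu$. The final position is

$$X^*+\mu^{-1}F(X^*)=Y,$$

and the total number of events is $O(N)$. ∎

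**Remark 1:** The average number of events per agent, which is the cost reported in [8], is at most $C_D$. This bound is independent of the graph, the desired distances, the initial configuration, and the target.

**Remark 2:** Decreasing $\alpha$ and lengthening all waiting times in inverse proportion leaves the path unchanged. For given $X_0$ and $Y$, a small gain therefore meets any positive speed limit and any minimum time between distinct events of an agent.

## V. Examples

Two analytic examples distinguish asynchronous timing from other ways of steering the gradient law.

### A. Synchronous Schedules

Consider the complete graph on four agents in the plane, with $\tilde\delta_{13}=\tilde\delta_{24}=\sqrt2$ and all other desired distances equal to $1$. The formation is the unit square with cyclic order $1,2,3,4$. Start from

$$x_1=(1,0),\quad x_2=(0,1),\quad x_3=(0,-1),\quad x_4=(-1,0).$$

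The field $F$ is odd and commutes with the relabeling $(14)(23)$. If all agents always trigger together, the relations $x_4=-x_1$ and $x_3=-x_2$ persist. The segments $14$ and $23$ then share a midpoint, whereas their midpoints are a unit apart in the desired square. No synchronous schedule even converges to the formation.

However, the initial configuration spans the plane, and the first row of $F(X_0)$ is $(-7,1)$. By Corollary 1, an asynchronous schedule attains the square exactly.

### B. Handedness and Dimension

With freely chosen integrable edge weights, as in [9], [10], the positions follow an invertible linear flow. The affine dimension is preserved, so a planar triangle cannot become collinear or change its handedness.

Stale samples remove this obstruction. By Theorem 1, three noncollinear agents in the plane that are not at an equilibrium can be steered to their mirror image about a line through the centroid. They can also be steered to an exact rendezvous at the centroid.

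## VI. Discussion on Threshold-Based Triggering

The static thresholds of [7], [8] bound the sampling error by the gradient. Their stability estimates give

$$\|\dot X+\alpha\nabla\Phi(X)\|\le\alpha\|\nabla\Phi(X)\|. \tag{6}$$

Any schedule that attains a formation in finite time, from a configuration that is not already one, must violate this inequality.

**Proposition 2.** *On any time interval $[0,T)$ on which (6) holds almost everywhere, there is $K$ such that $e^{-Kt}\Phi(X_0)\le\Phi(X(t))\le\Phi(X_0)$.*

*Proof.* By (6) and the Cauchy–Schwarz inequality, $-2\alpha\|\nabla\Phi\|^2\le\dot\Phi\le0$. The edge lengths therefore stay bounded, which gives $\|\nabla\Phi\|^2\le K'\Phi$ for some $K'$. Integrate with $K=2\alpha K'$. ∎

Thresholds have practical advantages that our schedules lack. Our construction uses exact knowledge of the initial configuration, and it proves existence without giving an efficient algorithm. It provides no bound on the duration, the size of the excursions, or the sensitivity to timing errors. It also does not keep the agents apart, so Theorem 1 makes no claim about the barrier-filtered controller of [8].

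## VII. Conclusions

We determined the reachable set of the nominal event-triggered distance-based controller when centrally chosen event times are its only input. On every connected graph and from every non-equilibrium configuration, only the centroid and the initial affine hull restrict the target. A linear number of events suffices and is necessary for almost every target. It remains open which targets stay reachable when the agents must keep a safe distance or choose their event times from local measurements.
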